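# The critical scale for Bayesian consistency, and standard priors that fail at every smooth density

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under the Kullback–Leibler support condition, posterior consistency in total variation can fail only through oscillating densities. We determine the scale of this oscillation. For any true density on $\mathbb R^d$ and any prior with prior mass rate $\delta_n$, posterior draws are asymptotically correct once averaged over small cubes of volume much larger than $\delta_n^2/n$. This volume cannot be reduced. The accompanying error bound gives contraction rates without entropy conditions or logarithmic losses. We then show that ordinary priors do send the posterior down to the critical scale. A logistic Gaussian process with a squared exponential plus Matérn covariance, and with the usual gamma and inverse gamma hyperpriors, has every positive continuous density on the unit cube in its Kullback–Leibler support, yet is inconsistent at every smooth one. For a version of this prior, the densities at which the posterior is consistent form a meagre set.

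**MSC 2020 subject classifications:** Primary 62G20; secondary 62G07, 62G10.

**Keywords and phrases:** Identity testing, Kullback–Leibler support, logistic Gaussian process, oscillation, posterior inconsistency, total variation.

## 1. Introduction

This paper asks how much of a density a Bayesian procedure is guaranteed to learn, and whether the rest can be lost under priors of an everyday kind.

Let $X_1,\ldots,X_n$ be i.i.d. from a density $p_0$ on $\mathbb R^d$, and let $\Pi$ be a prior on densities. The posterior is *strongly consistent* at $p_0$ if $\Pi(d_V(p,p_0)>\eta\mid X_1,\ldots,X_n)\to0$ in probability for every $\eta>0$, where $d_V(p,q)=\int|p-q|$. Write $K(p,q)=\int p\log(p/q)$ for the Kullback–Leibler (KL) divergence. By Schwartz's theorem [20], the KL support condition

$$\Pi\big(p:K(p_0,p)<\delta\big)>0\quad\text{for every }\delta>0\tag{1.1}$$

gives consistency in the weak topology. An example of Barron [4, 6] shows that it does not give strong consistency, which is usually obtained from entropy or summability conditions [6, 13, 14, 24]. The failure is interpreted in [26] as data tracking.

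Chae and Walker [9] observed that a density close to $p_0$ weakly but not strongly must be far from its own local averages. For $d=1$ and a prior mass rate $\delta_n$, they proved strong consistency when the posterior excludes oscillation below some scale $\gamma_n\gg\delta_n\vee n^{-1/4}$. They left sharp rates as an open problem, and suggested that reasonable priors give negligible mass to oscillating densities. Bariletto and Walker [2] develop the latter view. They note that Barron's example fails at a single density and argue that inconsistency requires a prior tailored to the truth. They also ask whether the set of densities at which it occurs must be small, for instance topologically.

We first find the correct scale. The requirement is $\gamma_n^d\gg\delta_n^2/n$, with no assumption on $p_0$, and it cannot be weakened. For $d=1$ and $\delta_n=n^{-1/4}$, this replaces $n^{-1/4}$ by $n^{-3/2}$. The posterior is thus accurate on grids so fine that almost all cells contain no observation. We also obtain the sharp error at each scale.

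We then use this accuracy to prove inconsistency. Take any prior that fits $p_0$ well, and multiply its draws by the exponential of a Matérn field with unknown length scale. The field would be detected at any scale above the critical one, so the posterior shrinks the length scale until the field is invisible. The field is still present, however, and keeps the draws away from $p_0$. This produces fixed Gaussian process priors, built with no reference to $p_0$, that are inconsistent at all smooth positive densities and at a generic continuous one. The question of [2] therefore has a negative answer.

The closest general results are those of Barron [4, 5], whose exponentially powerful tests handle partitions with $O(n)$ effective cells, and of Giné and Nickl [15], who replace entropy by approximation at the resolution $\gamma_n^{-d}\lesssim n\delta_n^2$. Our tests build on the literature on identity testing. The optimal error exponent in terms of the number of cells is due to [16, 10], and the optimal dependence on the null distribution at a fixed error level to [22, 1]. Lemma 5.2 provides both at once. The random signs in our lower bound are a standard device there; see [18].

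### Notation

Densities and their measures are written $p$ and $P$, and $Pf=\int f\,dP$. Expectation under the true distribution is $\mathbb E$, and $R_n(p)=\prod_{i\le n}(p/p_0)(X_i)$. A statement holds *a posteriori* if its posterior probability tends to one in probability. We write $a_n\ll b_n$ for $a_n/b_n\to0$. The constants in $\lesssim$ and $\asymp$ never depend on $n$, and are universal in Sections 5.1 and 5.2.

## 2. Main results

Throughout, $\delta_n\to0$ and $n\delta_n^2\to\infty$. Our only general assumption is

$$P_0^n\Big(\int R_n(p)\,d\Pi(p)\ge e^{-n\delta_n^2}\Big)\to1.\tag{2.1}$$

Condition (1.1) implies (2.1) for some $(\delta_n)$, by Lemma 4 of [6] and a diagonal argument. Let

$$\mathcal K(\delta)=\Big\{p:K(p_0,p)\le\delta^2,\ P_0\Big(\log\frac{p_0}{p}\Big)^2\le\delta^2\Big\}.$$

The usual prior mass condition $\Pi(\mathcal K(\delta_n))\ge e^{-n\delta_n^2}$ implies (2.1) with $2\delta_n$ in place of $\delta_n$, by Lemma 8.1 of [14].

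Let $\mathcal C_\gamma$ be the partition of $\mathbb R^d$ into the cubes $\gamma(j+[0,1)^d)$, $j\in\mathbb Z^d$. Let $p_\gamma$ be the density equal to $P(C)/\gamma^d$ on each $C\in\mathcal C_\gamma$. Define

$$\rho_\gamma(u)=\sup\Big\{\sum_{C\in\mathcal C_\gamma}a_CP_0(C):\ 0\le a_C\le1,\ \sum_{C\in\mathcal C_\gamma}a_C^4P_0(C)^2\le u\Big\}.\tag{2.2}$$

By Hölder's inequality, for every family $J$ of cubes,

$$\rho_\gamma(u)-\sum_{C\notin J}P_0(C)\le u^{1/4}\Big(\sum_{C\in J}P_0(C)^{2/3}\Big)^{3/4}\le(u|J|)^{1/4}.\tag{2.3}$$

Let $\gamma\le1$. Taking for $J$ the cubes that meet a large ball shows, for every $p_0$, that $\rho_\gamma(u)\to0$ as $u/\gamma^d\to0$. Suppose also that

$$p_0(x)\lesssim(1+|x|)^{-b}\quad\text{for some }b>3d/2,\tag{2.4}$$

which allows the Cauchy density on the line. Then $\rho_\gamma(u)\asymp1\wedge(u/\gamma^d)^{1/4}$. The upper bound is (2.3) with $J=\mathcal C_\gamma$. The lower bound uses constant $a_C$ and holds for any bounded $p_0$.

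**Theorem 2.1.** *There is a universal constant $M$ with the following property. Let $p_0$ be any density, $(\gamma_n)$ any positive sequence, and $\Pi$ any prior, possibly depending on $n$, that satisfies (2.1). Put $\rho_n=\rho_{\gamma_n}(\delta_n^2/n)$. Then, a posteriori,*

$$d_V(p_{\gamma_n},p_{0,\gamma_n})\le M(\delta_n+\rho_n).$$

Whenever $\rho_n$ dominates, this bound is attained, for each individual $p_0$.

**Theorem 2.2.** *Let $p_0$, $(\gamma_n)$ and $(\delta_n)$ satisfy $n\delta_n^2\gg\log n$ and $\rho_n\gg\delta_n$. There are priors $\Pi_n$ with $\Pi_n(\{p_0\})\ge e^{-n\delta_n^2}$ under which $d_V(p_{\gamma_n},p_{0,\gamma_n})\ge c\rho_n$ a posteriori, for a universal $c>0$. Under $\Pi_n$, the ratio $p/p_0$ is at most 3 and is constant on each cube of $\mathcal C_{\gamma_n}$.*

For an integrable function $k$ with $\int k=1$, write $k_\gamma=\gamma^{-d}k(\cdot/\gamma)$.

**Corollary 2.1.** *Assume (2.1) and let $\gamma_n\to0$.*

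*(i) Let $\gamma_n^d\gg\delta_n^2/n$. The posterior is strongly consistent if and only if, for every $\eta>0$, $d_V(p,p_{\gamma_n})\le\eta$ a posteriori. The same is true with $k_{\gamma_n}*p$ in place of $p_{\gamma_n}$.*

*(ii) Assume (2.4), and suppose that $d_V(p,k_{\gamma_n}*p)\le\eta_n$ holds a posteriori and for $p=p_0$. Then, a posteriori,*

$$d_V(p,p_0)\lesssim\eta_n+\delta_n+\Big(\frac{\delta_n^2}{n\gamma_n^d}\Big)^{1/4}.$$

The scale in (i) is exact. If $p_0$ is bounded and $\gamma_n^d\lesssim\delta_n^2/n$, then $\rho_n\asymp1$. The priors of Theorem 2.2 are then inconsistent, although all their draws satisfy $d_V(p,p_{\gamma_n})\le3d_V(p_0,p_{0,\gamma_n})\to0$.

We turn to fixed priors. Let $W$ be a continuous, centred, stationary Gaussian field on $\mathbb R^d$ with unit variance and spectral density proportional to $(1+|\omega|^2)^{-\nu-d/2}$, where $\nu>0$. This is the Matérn field. Given an arbitrary prior $\Pi_0$ on densities, let $\Pi$ be the law of

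$$p(x)=\frac{q(x)e^{\tau W(x/\ell)}}{\int q(y)e^{\tau W(y/\ell)}dy},\tag{2.5}$$

where $q\sim\Pi_0$, the amplitude $\tau>0$, the length scale $\ell>0$ and $W$ are independent. This is a logistic Gaussian process [17, 21] centred on the model $\Pi_0$. We also use $\Pi$ for the joint law of $(q,\tau,\ell,W)$.

**Theorem 2.3.** *Let $p_0$ be bounded, with $p_0\ge c_0>0$ on some cube $D$. Let $\Pi$ be given by (2.5), with $\tau\ge\tau_0>0$ and $\ell$ bounded. Suppose that*

$$\Pi_0(\mathcal K(\delta_n))\ge e^{-n\delta_n^2}\quad\text{and}\quad\Pi(\ell^d\le\delta_n^2/n)\ge e^{-n\delta_n^2}\tag{2.6}$$

*for large $n$, where $\sqrt{(\log n)/n}\le\delta_n\ll n^{-\nu/(2\nu+d)}$. Then $\Pi$ satisfies (1.1), but*

$$\mathbb E\,\Pi\big(d_V(p,p_0)\le\eta\mid X_1,\ldots,X_n\big)\to0$$

*for some $\eta>0$ depending only on $c_0,D,\tau_0$ and $\nu$. Moreover, $\ell^d\le M_n\delta_n^2/n$ a posteriori for every $M_n\to\infty$.*

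For a uniform prior on $\ell\in(0,1)$, the second part of (2.6) holds once $n\delta_n^2\ge2\log n$. The theorem then asks only that $\Pi_0$ be a good prior for $p_0$.

## 3. Illustrations

### 3.1. Location mixtures

Let $p=h_\sigma*F$, where $h$ is a density, $h_\sigma=\sigma^{-d}h(\cdot/\sigma)$, and $(F,\sigma)$ has an arbitrary joint prior.

**Theorem 3.1.** *(i) If (2.1) holds and $\sigma\ge\sigma_n$ a posteriori, where $\sigma_n^d\gg\delta_n^2/n$, then the posterior is strongly consistent.*

*(ii) Let $d=1$, let $h$ be a normal or Student's $t$ density, and let $\sigma^2$ have an inverse gamma prior. Assume (2.4) and $\Pi(\mathcal K(\delta_n))\ge e^{-n\delta_n^2}$, where $n\delta_n^2\ge n^\zeta$ for some $\zeta>0$. Then $d_V(p,p_0)\lesssim\delta_n$ a posteriori.*

For normal mixtures on the line, the recent almost sure result of [3] takes $\sigma_n\asymp n^{-r}$ with $r<1$ and assumes a logarithmic moment. Part (i) permits $\sigma_n\ll1/n$, any kernel and any tails. Part (ii) replaces the consistency in Theorems 3.2 and 3.4 of [9] by the prior mass rate itself.

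Theorem 3.5 of [9] gives conditions on $p_0$ under which a Dirichlet mixture of Student's $t$ densities has a prior mass rate $\delta_n\ll n^{-1/4}$, and is strongly consistent. Take this mixture as $\Pi_0$, with $\nu=1/2$, $\tau=1$ and $\ell$ uniform on $(0,1)$. By Theorem 2.3, the enlarged prior is inconsistent at every such $p_0$.

### 3.2. Logistic Gaussian processes

Let $\mathcal P_+$ be the set of positive continuous densities on $D=[0,1]^d$, with the complete metric $\|\log(p/q)\|_\infty$. Consider

$$p(x)\propto\exp\{V(Ax)+\tau W(x/\ell)\},\qquad x\in D,\tag{3.1}$$

where $V$ is a centred Gaussian field with covariance $e^{-|x-y|^2}$, $A^d$ has a gamma distribution, and all ingredients are independent. A smooth trend plus a rougher local term is a routine specification in Gaussian process modelling; see [19].

This is (2.5) with $q\propto e^{V(A\cdot)}$, the adaptive prior of van der Vaart and van Zanten [23]. We use two properties of it. First, if $p_0\in\mathcal P_+$ lies in the Hölder space $C^s(D)$ and $\zeta>d/s$, then Theorem 3.1 of [23] gives

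$$\Pi_0\big(\|\log(q/p_0)\|_\infty\le\epsilon\big)\ge\exp(-\epsilon^{-\zeta})\quad\text{for small }\epsilon.\tag{3.2}$$

This event is contained in $\mathcal K(\epsilon)$. Secondly, the Lipschitz constant of $\log q$ satisfies

$$\Pi_0\big(\mathrm{Lip}(\log q)>u\big)\le e^{-\sqrt u}\quad\text{for large }u.\tag{3.3}$$

Indeed, $A\le u^{2/3}$ and $|\nabla V|\le u^{1/3}$ on $[0,u^{2/3}]^d$, except with probability $\exp(-cu^{2/3})$.

**Theorem 3.2.** *In (3.1), let $\tau=1$ and let $\ell$ be uniform on $(0,1)$. Every $p_0\in\mathcal P_+$ satisfies (1.1). The posterior is not strongly consistent at any $p_0\in\mathcal P_+\cap C^s(D)$ with $s>\nu$. The densities at which it is strongly consistent form a meagre subset of $\mathcal P_+$.*

The threshold $\nu$ is exact. Prior draws lie in $C^s(D)$ for every $s<\nu$, and the posterior is consistent at almost all of them by Doob's theorem [11].

The failure persists when the amplitude is unknown and the length scale unbounded.

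**Theorem 3.3.** *In (3.1), let $\tau^2$ have an inverse gamma prior, and let $\ell$ have a gamma prior or be uniform on $(0,1)$. Every $p_0\in\mathcal P_+$ satisfies (1.1). For every $p_0\in\mathcal P_+\cap C^\infty(D)$,*

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb E\,\Pi\big(d_V(p,p_0)\le\eta\mid X_1,\ldots,X_n\big)=0.$$

In the last example, Theorems 2.1 and 2.3 meet.

**Theorem 3.4.** *In (3.1), let $d=1$, $\nu=1/2$ and $\tau=1$, and let $\ell$ have density proportional to $\exp(-\ell^{-\kappa})$ on $(0,1)$. At every $p_0\in\mathcal P_+\cap C^\infty(D)$, the posterior is strongly consistent if $\kappa>1/3$, and is not if $0<\kappa<1/3$.*

Excluding oscillation below the scale $1/n$ by prior mass would require $\kappa\ge1/2$.

## 4. Discussion

The mechanism behind Theorem 2.3 is the Bayesian preference for parsimony. A redundant component can leave a model by becoming small, by becoming flat, or by oscillating too fast to be detected. The last route does not lead to $p_0$ in total variation, and under a gamma or uniform prior on $\ell$ it costs only a power of $n$. Tail conditions on inverse length scales, such as those in [21], therefore cannot be regarded in general as artefacts of the proofs. Tempering the likelihood [25] is another safeguard, since it gives strong consistency under (1.1) alone.

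Our inconsistency results do not cover hyperpriors with polynomial mass near $\tau=0$ or $\ell=\infty$, for which the first two routes are also cheap. We have not decided the boundary case $\kappa=1/3$ of Theorem 3.4.

## 5. Proofs

Tests may use auxiliary randomization. By (2.1) and Fubini's theorem, sets $A_n$ have vanishing posterior probability if there are tests $\varphi_n$ with

$$P_0^n\varphi_n\to0\quad\text{and}\quad\int_{A_n}P^n(1-\varphi_n)\,d\Pi=o(e^{-n\delta_n^2}).\tag{5.1}$$

The choice $\varphi_n=0$ discards sets of prior mass $o(e^{-n\delta_n^2})$. Its use for lower bounds under Gaussian priors follows [8]. For the Cameron–Martin formula, Gaussian concentration and Borell's inequality, see [7].

### 5.1. Proof of Theorem 2.1

**Lemma 5.1.** *Let $E_\mu$ denote expectation when $N$ is Poisson with mean $\mu$. There are universal $c_1\in(0,1)$ and $C_1$ with the following property. For $\lambda>0$ and $s=1\vee\sqrt\lambda$, there is a function $G$ such that, for all $0\le t\le c_1/s$, $\mu\ge0$ and $u=\mu-\lambda$,*

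$$\log E_\lambda e^{tG(N)}\le C_1\frac{t^2\lambda^2}{s^2},\qquad\log E_\mu e^{-tG(N)}\le C_1\frac{t^2\lambda^2}{s^2}-c_1t\Big(\frac{u^2}{s}\wedge|u|\Big).$$

*Proof.* Let $j=\lfloor\lambda\rfloor+1$, $m(\mu)=E_\mu(N-j)_+$ and

$$G(N)=(N-j)_+-m(\lambda)-m'(\lambda)(N-\lambda).$$

We have $m'(\mu)=\Pr_\mu(N\ge j)$ and $m''(\mu)=\Pr_\mu(N=\lfloor\lambda\rfloor)$. Moreover, $m''(\mu)\gtrsim1/s$ for $|u|\le s/2$. For $\lambda<1$ this is the bound $e^{-\mu}\ge e^{-3/2}$. For $\lambda\ge1$ it follows from Stirling's formula and $m''(\mu)/m''(\lambda)\ge e^{-(|u|+u^2)/\lambda}$. Hence $E_\lambda G=0$ and, by convexity,

$$E_\mu G=m(\mu)-m(\lambda)-m'(\lambda)u\gtrsim B(u):=(u^2/s)\wedge|u|.\tag{5.2}$$

The function $G$ is 1-Lipschitz. With $N'$ an independent copy of $N$ and $0\le t\le1$, Jensen's inequality gives

$$E_\mu e^{\pm t(G-E_\mu G)}\le E_\mu\cosh\big(t\{G(N)-G(N')\}\big)\le E_\mu\cosh\big(t(N-N')\big)\le e^{2\mu t^2}.$$

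If $\lambda+\mu<1$, then $|G(1)-G(0)|\le\lambda$. Thus $|G(N)-G(N')|$ is at most $\lambda$ unless $N+N'\ge2$, and is always at most $N+N'$. Using $\cosh x\le1+x^2e^{|x|}$, the second expectation above is then $1+O(t^2(\lambda^2+\mu^2))$.

In all cases, with $v(x)=x\wedge x^2$,

$$\log E_\mu e^{\pm t(G-E_\mu G)}\lesssim t^2v(\lambda+\mu)\lesssim t^2\{v(\lambda)+v(|u|)\}\le\frac{t^2\lambda^2}{s^2}+t^2sB(u).$$

Since $ts\le c_1$, the last term is absorbed by (5.2) when $c_1$ is small. □

**Lemma 5.2.** *Let $\mathcal C$ be a countable measurable partition, and define $\rho(u)$ by (2.2) with $\mathcal C$ in place of $\mathcal C_\gamma$. For every $n$ and $L\ge1$, there is a test $\varphi$ with $P_0^n\varphi\le2e^{-L}$ such that $P^n(1-\varphi)\le2e^{-L}$ whenever*

$$\sum_{C\in\mathcal C}|P(C)-P_0(C)|>M\big\{\sqrt{L/n}+\rho(L/n^2)\big\}.\tag{5.3}$$

*Here $M$ is universal.*

*Proof.* Write $\delta=\sqrt{L/n}$ and $\rho=\rho(L/n^2)$, and let $M\ge5$. We may assume $M(\delta+\rho)<2$, as otherwise (5.3) is impossible. Thus $\rho<1$ and $L\le n/6$.

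Put $\lambda_C=nP_0(C)/2$ and $a_C=1\wedge(\theta/\lambda_C)^{1/3}$. Since $\rho<1$, we have $\sum\lambda_C^2>L/4$, so by continuity we can choose $\theta>0$ with

$$\sum a_C^4\lambda_C^2=L/4.$$

Then $(a_C)$ is admissible in the definition of $\rho$, whence $\sum a_C\lambda_C\le n\rho/2$. As $a_C^3\lambda_C\le\theta$, it follows that

$$L\le2\theta n\rho.\tag{5.4}$$

Call a cell *light* if $\lambda_C<\theta$. Call any other cell *heavy* if $a_C^2\lambda_C>1$, and *medium* otherwise. There are at most $L/4$ heavy cells and finitely many medium ones. Light cells have $a_C=1$, so their total $P_0$-mass is at most $\rho$.

Let $\Delta_h$ and $\Delta_m$ be the contributions of the heavy and medium cells to the left side of (5.3). The light cells contribute at most $2\rho+\Delta_h+\Delta_m$. Hence (5.3) implies $\Delta_h>M\delta/4$ or $\Delta_m>M\rho/4$.

The first test rejects if the empirical frequency of some union of heavy cells differs from its $P_0$-probability by more than $M\delta/16$. There are at most $2^{L/4}$ such unions. If $\Delta_h>M\delta/4$, then $P$ and $P_0$ differ by more than $M\delta/8$ on one of them. By Hoeffding's inequality, both errors are at most $e^{-L}$ for large $M$.

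For the second test, draw $n'$ from the Poisson distribution with mean $n/2$. Accept if $n'>n$, which has probability at most $e^{-n/6}\le e^{-L}$. The cell counts $N_C$ among the first $n'$ terms of an infinite sample from $P$ are independent Poisson variables with means $\lambda_C+u_C$, where $u_C=n\{P(C)-P_0(C)\}/2$.

For a medium cell, take $s_C$ and $G_C$ from Lemma 5.1, and set

$$t_C=c_1a_C^2s_C\le c_1/s_C,\qquad b_C=a_C\lambda_C/s_C\le1.$$

Then

$$t_Cb_C=c_1\theta,\qquad t_Cb_C^2s_C=c_1a_C^4\lambda_C^2,\qquad t_C^2\lambda_C^2/s_C^2=c_1^2a_C^4\lambda_C^2.$$

Let $T=\sum t_CG_C(N_C)$, summed over the medium cells. Since $(u^2/s)\wedge|u|\ge b|u|-b^2s$ for $0\le b\le1$, Lemma 5.1 gives a universal $C_2$ with

$$\log E_{P_0}e^{T}\le C_2L,\qquad\log E_Pe^{-T}\le C_2L-c_1^2\theta n\Delta_m/2.$$

If $\Delta_m>M\rho/4$, the subtracted term is at least $c_1^2ML/16$ by (5.4). Reject when $n'\le n$ and $T>(C_2+1)L$. By Markov's inequality, the errors are at most $e^{-L}$ and $2e^{-L}$ for large $M$. The maximum of the two tests has the required properties. □

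*Proof of Theorem 2.1.* Apply Lemma 5.2 to $\mathcal C_{\gamma_n}$ with $L=2n\delta_n^2$. Rescaling $(a_C)$ shows that $\rho_\gamma(2u)\le2^{1/4}\rho_\gamma(u)$. The result follows from (5.1), after enlarging $M$. □

### 5.2. Proof of Theorem 2.2

Put $L=n\delta_n^2$ and $\lambda_C=nP_0(C)$. Choose a finitely supported $(a_C)$, admissible for $\rho_n$, with $\sum a_CP_0(C)\ge\rho_n/2$. By the Cauchy–Schwarz inequality, cubes with $a_C^2\lambda_C>1$ contribute at most $(\sum a_C^4\lambda_C^2/n)^{1/2}\le\delta_n$ to this sum. Set $a_C=0$ on those cubes, and multiply the remaining $a_C$ by a small universal $c\le1/2$. For large $n$,

$$\sum a_CP_0(C)\ge c\rho_n/3,\qquad a_C^2\lambda_C\le1,\qquad\sum a_C^4\lambda_C^2\le c^4L.$$

Let $f=\sum\pm a_C1_C$ with independent fair signs, and $p=p_0(1+f)/(1+P_0f)$. Let $\Pi_n$ give weight $e^{-L}$ to $p_0$ and the remaining weight to the law of $p$. Then (2.1) holds.

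Since $\sum a_C^2P_0(C)^2\le1/n$, Hoeffding's inequality gives $\Pr(|P_0f|>2\delta_n)\le2e^{-2L}$. This event can be discarded by (5.1). Outside it,

$$d_V(p_{\gamma_n},p_{0,\gamma_n})=\frac{P_0|f-P_0f|}{1+P_0f}\ge\frac23\Big(\frac{c\rho_n}3-2\delta_n\Big)\gtrsim\rho_n.$$

It remains to show that the component $p_0$ has vanishing posterior weight. As $1+P_0f\le e^{P_0f}$, the average of $R_n(p)$ over the signs is at least $\prod_Cg_C(N_C)$. Here $N_C$ are the cell counts and, omitting the index $C$,

$$g(N)=\tfrac12\{(1+a)^Ne^{-a\lambda}+(1-a)^Ne^{a\lambda}\}\ge w^{-N},\qquad w=(1-a^2)^{-1/2}\le1+a^2.$$

If $N$ is Poisson with mean $\lambda$, then $Eg=1$. With $x=\lambda(w-1)a$ and $y=\lambda wa^2$, the Poisson generating function gives

$$\begin{aligned}Eg^{-1}-1&=E\frac{(g-1)^2}{g}\le E(g-1)^2w^N\\&=e^{\lambda(w-1)}\Big\{\frac{e^y\cosh2x+e^{-y}}2-2\cosh x+1\Big\}\\&\le e\,(\cosh y\cosh2x-1)\lesssim a^4\lambda^2.\end{aligned}$$

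For independent Poisson counts and small $c$, Markov's inequality now gives $\Pr(\prod g_C\le e^{-L/2})\le e^{-L/4}$. Conditioning the total count to equal $n$ multiplies this bound by at most $e\sqrt n$. Since $L\gg\log n$, the posterior weight of $p_0$ is at most $2e^{-L/2}$ with probability tending to one. □

### 5.3. Proofs of Corollary 2.1 and Theorem 3.1

*Proof of Corollary 2.1.* For the histogram version of (i), we have $\rho_n\to0$ and $d_V(p_0,p_{0,\gamma_n})\to0$. By Theorem 2.1, $d_V(p_{\gamma_n},p_0)=o(1)$ a posteriori, and the triangle inequality gives the equivalence.

For the kernel versions, choose $c\in(0,1)$ such that $\|k(\cdot+z)-k\|_1\le1/2$ for $|z|_\infty\le c$. Let $f=p-p_0$ and $\bar f=p_{c\gamma}-p_{0,c\gamma}$. Passing from $f$ to $\bar f$ moves mass only within cubes of side $c\gamma$, so $\|k_\gamma*(f-\bar f)\|_1\le\|f\|_1/2$. Hence

$$\|f\|_1\le2\|f-k_\gamma*f\|_1+2\|k\|_1\|\bar f\|_1.$$

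Theorem 2.1 at scale $c\gamma_n$ gives (ii). It also gives sufficiency in (i), because $k_\gamma*p_0\to p_0$ in $L^1$. Necessity follows from

$$d_V(p,k_\gamma*p)\le(1+\|k\|_1)\,d_V(p,p_0)+d_V(p_0,k_\gamma*p_0).\tag{5.5}$$

□

*Proof of Theorem 3.1.* For (i), take $\gamma_n\to0$ with $\delta_n^2/n\ll\gamma_n^d\ll\sigma_n^d$, and use Corollary 2.1(i) with

$$d_V(p,p_\gamma)\le2^d\sup_{|z|_\infty\le\gamma/\sigma}\|h(\cdot+z)-h\|_1.$$

For (ii), let $k$ be a Schwartz function whose Fourier transform equals one near zero. All derivatives of $h$ are integrable, so Taylor's formula gives $d_V(p,k_\gamma*p)\lesssim(\gamma/\sigma)^m$ for every fixed $m$.

Take $\gamma_n=(n\delta_n^2)^{-1}$ and $\sigma_n=c(n\delta_n^2)^{-1/2}$, with $c$ so small that $\Pi(\sigma<\sigma_n)=o(e^{-4n\delta_n^2})$. For large $m$, we get $d_V(p,k_{\gamma_n}*p)\lesssim\delta_n$ whenever $\sigma\ge\sigma_n$. Some such $p$ lies in $\mathcal K(\delta_n)$. Pinsker's inequality and (5.5), with $p$ and $p_0$ interchanged, give the same bound for $p_0$. Apply Corollary 2.1(ii). □

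### 5.4. Proof of Theorem 2.3

The correlation function $r$ of $W$ is positive, radially decreasing and integrable. The Cameron–Martin space $\mathbb H$ has squared norm proportional to $\int|\hat f(\omega)|^2(1+|\omega|^2)^{\nu+d/2}d\omega$. We write $\Pr_W$ and $E_W$ when only $W$ is integrated out.

In the next three lemmas, $p$ is given by (2.5), and $p_0$ is bounded with $p_0\ge c_0$ on $D$. Let $\Delta_\gamma(p)$ be the sum of $|P(C)-P_0(C)|$ over the cubes of $\mathcal C_\gamma$ contained in $D$.

**Lemma 5.3.** *There is $c\in(0,1)$, depending only on $c_0,D$ and $\nu$, such that the following hold for $\gamma\le c$.*

*(a) For every density $q$, every $\tau>0$ and every $\ell\ge\gamma$,*

$$\Pr\nolimits_W\big(\Delta_\gamma(p)\le c(\tau\wedge1)(\gamma/\ell)^\nu\big)\le\exp(-c\gamma^{-d}).$$

*(b) For $1\le L\le c\gamma^{-d}$, there is a test $\varphi$ with $P_0^n\varphi\le2e^{-L}$ such that $E_WP^n(1-\varphi)\le3e^{-L}$ for all $(q,\tau,\ell)$ satisfying*

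$$\ell\ge\gamma\quad\text{and}\quad\frac{L}{n^2\gamma^d}\le c(\tau\wedge1)^4(\gamma/\ell)^{4\nu}.$$

*Proof.* Choose $2m$ cubes of $\mathcal C_\gamma$ in $D$ whose concentric triples are disjoint, with $m\ge2$ and $m\gtrsim\gamma^{-d}$. If $\Delta_\gamma(p)\le\epsilon$, then $m$ of them satisfy $|P(C)-P_0(C)|\le\epsilon/m$. As $P_0(C)\ge c_0\gamma^d$, for small $\epsilon$ these cubes satisfy

$$|\log\{P(C)/P_0(C)\}|\lesssim\epsilon.\tag{5.6}$$

Fix one of the at most $4^m$ possible choices, say $C_1,\ldots,C_m$. We may assume $Q(C_j)>0$ for all $j$, as otherwise (5.6) is impossible.

Let $\psi$ be smooth, equal to one on $[0,1]^d$ and supported in $(-1,2)^d$. Let $\psi_j$ be its translated and rescaled copy associated with $C_j$. By a change of variables and $\gamma\le\ell$, the norm of $\psi_j$ in the Cameron–Martin space of $\tau W(\cdot/\ell)$ is at most a constant times $\beta=\tau^{-1}(\ell/\gamma)^\nu$. Orthogonal projection in that space gives

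$$\tau W(\cdot/\ell)=\sum_{j<m}\xi_j\psi_j+W',$$

where $\xi$ is independent of $W'$ and is normal, with precision matrix equal to the Gram matrix of the $\psi_j$. By Hadamard's inequality, the density of $\xi$ is at most $(B\beta)^{m-1}$ for a constant $B$.

Now $\log\{P(C_j)/P(C_m)\}$ equals $\xi_j$ plus a function of $W'$. Given $W'$, condition (5.6) therefore confines each $\xi_j$ to an interval of length $O(\epsilon)$. Consequently,

$$\Pr\nolimits_W(\Delta_\gamma(p)\le\epsilon)\le4^m(B'\beta\epsilon)^{m-1}.$$

For $\epsilon=c(\tau\wedge1)(\gamma/\ell)^\nu$ and small $c$, this is at most $e^{-m}$. This proves (a).

For (b), apply Lemma 5.2 to the partition formed by the cubes in $D$ and the complement of their union. By (2.3) and $L\le\gamma^{-d}$, the right side of (5.3) is at most a constant times $\{L/(n^2\gamma^d)\}^{1/4}$. With a sufficiently small constant in (b), this is below the threshold in (a). Adding the error probabilities proves (b). Decreasing the constant preserves (a), so one constant serves for both. □

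**Lemma 5.4.** *If (2.6) holds, then (2.1) holds with any sequence $\delta_n'\gg\delta_n$ in place of $\delta_n$.*

*Proof.* Put $Y(x)=\exp\{\tau W(x/\ell)-\tau^2/2\}$, $Z_q=\int qY$ and

$$\Lambda(q,\tau,\ell)=E_W\Big[Z_q^{-n}\prod_{i\le n}Y(X_i)\Big],$$

so that $E_WR_n(p)=R_n(q)\Lambda(q,\tau,\ell)$. Let $H_{\tau,\ell}(x)=\exp\{\tau^2\sum_ir((x-X_i)/\ell)\}$. The Cameron–Martin formula gives

$$\Lambda(q,\tau,\ell)=\exp\Big\{\tau^2\sum_{i<j}r\Big(\frac{X_i-X_j}{\ell}\Big)\Big\}\,E_W\Big(\int qH_{\tau,\ell}Y\Big)^{-n}.\tag{5.7}$$

Since $r\ge0$ and $E_WY=1$, Jensen's inequality yields

$$\log\Lambda(q,\tau,\ell)\ge-nQ(H_{\tau,\ell}-1).\tag{5.8}$$

The function $H_{\tau,\ell}\ge1$ is increasing in $\tau$ and $\ell$. For bounded $\tau$ and $n\ell^d\le1$, uniformly in $x$,

$$\mathbb EH_{\tau,\ell}(x)-1\le\Big\{1+(e^{\tau^2}-1)\|p_0\|_\infty\,\ell^d\int r\Big\}^n-1\lesssim n\ell^d.\tag{5.9}$$

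Choose $T$ with $\Pi(\tau\le T)\ge1/2$. Let $\bar\Pi$ be the prior conditioned on $q\in\mathcal K(\delta_n)$, $\tau\le T$ and $\ell^d\le\delta_n^2/n$. By Jensen's inequality and (5.8),

$$\log\int R_n\,d\Pi\ge-2n\delta_n^2-\log2+\int\log R_n(q)\,d\bar\Pi-n\int Q(H_{\tau,\ell}-1)\,d\bar\Pi.$$

The first integral on the right has mean at least $-n\delta_n^2$ and variance at most $n\delta_n^2$. The last term is $O_{P_0}(n\delta_n^2)$ by (5.9). □

**Lemma 5.5.** *Assume (2.1) with $n\delta_n^2\ge\log n$. Let $\tau_n\le1\le\ell_n$ satisfy*

$$\Pi(\tau<\tau_n\text{ or }\ell>\ell_n)=o(e^{-n\delta_n^2}),\qquad\delta_n\,\ell_n^\nu\,(n\delta_n^2)^{\nu/d}\ll\tau_n.\tag{5.10}$$

*Then, a posteriori, $\ell^d\lesssim\delta_n^2/(n\tau_n^4)$ and $d_V(p,p_0)>c(\tau\wedge1)$, with $c$ as in Lemma 5.3.*

*Proof.* We may restrict attention to $\tau\ge\tau_n$ and $\ell\le\ell_n$. Put $L=2n\delta_n^2$ and $\gamma_j=2^{-j}(c/L)^{1/d}$, and take the tests of Lemma 5.3(b) at these scales.

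By (5.10), for large $n$ the test at $\gamma_0$ applies to all $\ell\in[\gamma_0,\ell_n]$. For $j\ge1$, the test at $\gamma_j$ applies to all $\ell\in[\gamma_j,2\gamma_j]$, provided that $\gamma_j^d\ge2^{4\nu}L/(cn^2\tau_n^4)$. There are $O(\log n)$ such $j$, so the maximum of these tests satisfies (5.1). This proves the bound on $\ell$.

For the remaining $\ell$ we have $\ell^{-d}\gtrsim n\tau_n^4/\delta_n^2\gg n\delta_n^2$, because $\tau_n\gg\delta_n$. By Lemma 5.3(a) with $\gamma=\ell$, the event $d_V(p,p_0)\le c(\tau\wedge1)$ has conditional prior probability $o(e^{-n\delta_n^2})$, uniformly in $q$, $\tau$ and these $\ell$. It can therefore be discarded. □

*Proof of Theorem 2.3.* By Lemma 5.4, condition (2.1) holds for a sequence $\delta_n'$ with $\delta_n'/\delta_n\to\infty$ as slowly as we wish. In particular, we can keep $\delta_n'\ll n^{-\nu/(2\nu+d)}$, which gives (5.10) with constant $\tau_n$ and $\ell_n$. Lemma 5.5 yields both posterior statements, with $\eta=c(\tau_0\wedge1)$.

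To verify (1.1), fix $(q,\tau,\ell)$ and $\epsilon>0$. Expand $W=\sum_j\xi_jf_j$ in an orthonormal basis of $\mathbb H$, so that $|f_j|\le1$, and let $W_m$ be the remainder after $m$ terms. Its variance is at most one and tends to zero pointwise. By dominated convergence, for large $m$ the event

$$\tau P_0|W_m(\cdot/\ell)|+Q\big(e^{\tau|W_m(\cdot/\ell)|}-1\big)<\epsilon$$

has positive probability. So does the independent event $\tau\sum_{j\le m}|\xi_j|<\epsilon$. On their intersection, $K(p_0,p)\le K(p_0,q)+3\epsilon$. Thus the KL support of $\Pi$ contains that of $\Pi_0$, whatever the hyperpriors, and the latter contains $p_0$. □

### 5.5. Proof of Theorem 3.2

Smooth densities are dense in $\mathcal P_+$. Hence (3.2) and the preceding paragraph give (1.1) throughout $\mathcal P_+$, for any priors on $\tau$ and $\ell$.

If $p_0\in C^s(D)$ with $s>\nu$, choose $\zeta\in(d/s,d/\nu)$ and $\delta_n=n^{-1/(2+\zeta)}$. By (3.2), Theorem 2.3 applies. It gives a single radius $\eta_j$ for all such $p_0$ with $p_0\ge1/j$.

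We finish with a category argument, as in [12]. Put

$$b_{n,j}(p_0)=P_0^n\,\Pi\big(d_V(p,p_0)>\eta_j\mid X_1,\ldots,X_n\big).$$

If $d_V(p_0,p_0')\le\epsilon$, then

$$b_{n,j}(p_0')\ge P_0^n\,\Pi\big(d_V(p,p_0)>\eta_j+\epsilon\mid X_1,\ldots,X_n\big)-n\epsilon,$$

so $b_{n,j}$ is lower semicontinuous. The sets

$$F_{j,m}=\{p_0\in\mathcal P_+:\ p_0\ge1/j,\ b_{n,j}(p_0)\le1/2\text{ for all }n\ge m\}$$

are therefore closed. They contain no smooth density, so they are nowhere dense. Every point of strong consistency belongs to one of them. □

### 5.6. Proof of Theorem 3.3

The support statement was proved above. Put $\epsilon_n=n^{-1/(8d+4)}$. Below, $n^{O(\zeta)}$ denotes a quantity bounded for large $n$ by $n^{B\zeta}$, with $B$ depending only on $d$ and $\nu$. We fix $\zeta>0$ so small that the finitely many such quantities are all $o(1/\epsilon_n)$. For some $b,c'>0$, the hyperpriors satisfy $\Pi(\ell\le x)\asymp x^b$ and $\Pi(\tau\le x)\lesssim e^{-c'/x^2}$ for $x\le1$.

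*Step 1: localization.* By (3.2) and Lemma 5.4, condition (2.1) holds with $n\delta_n^2=n^\zeta$. Use (3.3), and Lemma 5.5 with $\tau_n=n^{-\zeta}$ and $\ell_n=n^{2\zeta}$. A posteriori, $d_V(p,p_0)>c(\tau\wedge1)$ and

$$\mathrm{Lip}(\log q)\le n^{4\zeta},\qquad\ell^d\le n^{-2+6\zeta}.\tag{5.11}$$

For $t\le1$, let $B_t$ be the event that (5.11) holds and $\tau\le t$. It suffices to show that $\limsup_n\mathbb E\,\Pi(B_t\mid X_1,\ldots,X_n)\to0$ as $t\downarrow0$.

A density on $D$ whose logarithm is $u$-Lipschitz, with $u\ge1$, is bounded by $e^{\sqrt d}u^d$. So on $B_1$, both $q$ and its Lipschitz constant are $n^{O(\zeta)}$.

*Step 2: a crude bound.* We claim that, with probability tending to one,

$$\Lambda(g,\tau,\ell)\le\exp(n^{O(\zeta)})\tag{5.12}$$

simultaneously for all densities $g\le n^{O(\zeta)}$, all $\tau\le1$ and all $\ell$ as in (5.11).

The sum in (5.7) is increasing in $\ell$ and has mean $O(n^{6\zeta})$ at the largest $\ell$. It is thus at most $n^{7\zeta}$ with probability tending to one. Since $H_{\tau,\ell}\ge1$, it remains to bound $E_WZ_g^{-n}$.

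Let $Z'=\int g\,(Y\wedge n^\zeta)\le Z_g$. All moments of $Y$ are bounded uniformly in $\tau\le1$, so $E_WZ'\ge1-1/n$ for large $n$. For $f\in\mathbb H$,

$$\int g(x)|f(x/\ell)|\,dx\le(\|g\|_\infty\ell^d)^{1/2}\|f\|_2\le n^{-1+O(\zeta)}\|f\|_{\mathbb H}.$$

Also, $Y\wedge n^\zeta$ is an $n^\zeta$-Lipschitz function of $W(x/\ell)$. By Gaussian concentration, $Z'-E_WZ'$ is sub-Gaussian with variance parameter $n^{-2+O(\zeta)}$. The same bound holds for the variance of $\int gW(\cdot/\ell)$.

On $\{Z'\ge1/2\}$ we have $Z_g^{-n}\le1+e^{2n(1-Z')}$, and the right side has mean at most $\exp(n^{O(\zeta)})$. The complementary event has probability at most $\exp(-n^{3/2})$. Jensen's inequality gives $Z_g\ge\exp\{\tau\int gW(\cdot/\ell)-1/2\}$, so $E_WZ_g^{-2n}\le e^{2n}$ for large $n$. By the Cauchy–Schwarz inequality, the complementary event contributes $o(1)$. This proves (5.12).

*Step 3: the trend is close to $p_0$.* Let $\mathcal N_n=\{q:\|q/p_0-1\|_\infty\le\epsilon_n\}$. Divide $D$ into cubes of side $1/\lceil\epsilon_n^{-2}\rceil$. If $q\notin\mathcal N_n$ satisfies (5.11), the Lipschitz bound implies $|Q(C)-P_0(C)|\gtrsim\epsilon_n^{2d+1}=n^{-1/4}$ for one of these cubes.

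Hoeffding's inequality and a union bound give a test of $p_0$ against all such $q$ with both errors at most $\exp(-c''\sqrt n)$. Hence the integral of $R_n(q)$ over these $q$, with respect to $\Pi_0$, is at most $\exp(-c''\sqrt n/2)$ with probability tending to one. By (5.12) and (2.1), the event $B_1\cap\{q\notin\mathcal N_n\}$ has vanishing posterior probability.

*Step 4: removing the trend.* Any $q\in\mathcal N_n$ can be written as $(1-\epsilon_n)p_0+\epsilon_ng$ for a density $g\le2p_0$. Then $Z_q\ge Z_{p_0}^{1-\epsilon_n}Z_g^{\epsilon_n}$. On $B_1$, Hölder's inequality and (5.12) give, for large $n$,

$$\Lambda(q,\tau,\ell)\le\Lambda(p_0,\tau,\ell)^{1-\epsilon_n}\Lambda(g,\tau,\ell)^{\epsilon_n}\le6\big\{\Lambda(p_0,\tau,\ell)+e^{-1/\epsilon_n}\big\}.$$

Here we used $x^{1-\epsilon}\le e(x+e^{-1/\epsilon})$.

On the other hand, if $q\in\mathcal N_n$, $\tau\le1$ and $\ell\le n^{-2/d}$, then (5.8) gives $\Lambda(q,\tau,\ell)\ge e^{-U_n}$, where $U_n=2nP_0(H_{1,n^{-2/d}}-1)$. By (5.9), $U_n$ has bounded mean.

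Restrict the denominator in Bayes' formula to this last set. The factor $\int_{\mathcal N_n}R_n(q)\,d\Pi_0$ then cancels, and with probability tending to one,

$$\Pi(B_t,\ q\in\mathcal N_n\mid X_1,\ldots,X_n)\lesssim e^{U_n}\{I_{n,t}+o(1)\},\tag{5.13}$$

where

$$I_{n,t}=n^{2b/d}\int_{\{\tau\le t,\ \ell^d\le n^{-2+6\zeta}\}}\Lambda(p_0,\tau,\ell)\,d\Pi(\tau,\ell).$$

*Step 5: small amplitudes.* Put $\gamma_j=2^jn^{-2/d}$, and consider the $j\ge j_0$ with $\gamma_j^d\le n^{-2+6\zeta}$. Let $\varphi_j$ be the test of Lemma 5.3(b) at scale $\gamma_j$ with $L=2^{jd/2}$, and let $\varphi=\max_j\varphi_j$. Then

$$P_0^n\varphi\le2\sum_{j\ge j_0}\exp(-2^{jd/2}).$$

For $q=p_0$ we have $\mathbb E[\Lambda(p_0,\tau,\ell)(1-\varphi)]=E_WP^n(1-\varphi)\le1$. When $\ell\in(\gamma_j,2\gamma_j]$, this is at most $3\exp(-2^{jd/2})$ unless $\tau\lesssim2^{-jd/8}$. The prior probability of such $\tau$ is $O(\exp(-c_22^{jd/4}))$ for some $c_2>0$. Splitting the range of $\ell$ at the points $\gamma_j$ gives

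$$\mathbb E[I_{n,t}(1-\varphi)]\lesssim2^{j_0b}\,\Pi(\tau\le t)+\sum_{j\ge j_0}2^{jb}\exp(-c_22^{jd/4}).$$

The last two displays become arbitrarily small, uniformly in large $n$, on taking first $j_0$ large and then $t$ small. Since $(U_n)$ is tight, (5.13) completes the proof. □

### 5.7. Proof of Theorem 3.4

If $\kappa<1/3$, choose $t$ with $2\kappa/(1+\kappa)<t<1/2$, and put $n\delta_n^2=n^t$. Then $-\log\Pi(\ell\le\delta_n^2/n)\lesssim n^{(2-t)\kappa}\ll n^t$. By (3.2), Theorem 2.3 applies.

Now let $\kappa>1/3$. Here $W$ is distributed as $e^{-x}B(e^{2x})$ for a Brownian motion $B$, so $-\log\Pr(\sup_{[0,2]}|W|\le\epsilon)\lesssim\epsilon^{-2}$. Restricting to $\ell\ge1/2$ and using (3.2), we obtain (2.1) with $L=n\delta_n^2\asymp\sqrt n$.

Let $N=\lfloor n^{3/2}/\log n\rfloor$ and $\gamma_n=1/N$. By Theorem 2.1, $d_V(p_{\gamma_n},p_{0,\gamma_n})=o(1)$ a posteriori. The events $\ell<\gamma_n\log n$ and $\mathrm{Lip}(\log q)>n^{5/4}$ have prior mass $o(e^{-L})$, the first because $\kappa>1/3$. We discard them.

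Fix a small $\epsilon>0$ and $\ell\ge\gamma_n\log n$. Let $\mathcal A$ be the set of paths $w$ such that $w(\cdot/\ell)$ has oscillation exceeding $\epsilon$ on at most $\epsilon N$ of the $N$ cells. By stationarity, continuity and Markov's inequality, $\Pr(W\in\mathcal A)\ge1/2$ for large $n$, uniformly in $\ell$. By Borell's inequality, except with probability $e^{-2L}$,

$$W=w+f\quad\text{with }w\in\mathcal A\text{ and }\|f\|_{\mathbb H}\le2\sqrt L.$$

The squared oscillations of $f(\cdot/\ell)$ over the cells sum to at most $(\gamma_n/\ell)\int(f')^2\lesssim L\ll N$. Thus, a posteriori, $\log p$ has oscillation at most $3\epsilon$ on all but $2\epsilon N$ cells. The exceptional cells have $P$-mass at most $2\epsilon\|p_0\|_\infty+d_V(p_{\gamma_n},p_{0,\gamma_n})$. Therefore, a posteriori,

$$d_V(p,p_{\gamma_n})\le e^{3\epsilon}-1+4\epsilon\|p_0\|_\infty+o(1).$$

As $\epsilon$ is arbitrary, Corollary 2.1(i) gives strong consistency. □
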